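\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\ketbra}[2]{| #1 \rangle\!\langle #2 |}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ket}[1]{| #1 \rangle}

\title{Optimal quantum expanders from shallow Clifford circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For fixed $d$ and growing dimension, the second largest singular value of a uniform mixture of $d$ unitary conjugations is asymptotically at least the Ramanujan value $2\sqrt{d-1}/d$. We show that this value is attained by explicit Clifford circuits whose depth does not depend on the number of qubits. For every $d=2^r+1$ with $r\geq1$ and every $N$, we construct $d$ nearest-neighbor Clifford circuits of depth $O(\log d)$ on a line of $N$ qubits, without ancillas, whose uniform mixture has second largest singular value at most $2\sqrt{d-1}/d$. For $d=3$ the circuits have a closed form and depth at most $3$. For other values of $d$ we obtain the bound $7/\sqrt d$. We also prove that depth $\Omega(\log d)$ is necessary on a line once $N$ is large enough in terms of $d$. The spectral estimate relies on Drinfeld's proof of the Ramanujan conjecture for $GL_2$ over function fields.
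\end{abstract}

\maketitle

\section{Preliminary facts and tools}

\subsection{Brief reminder on quantum expanders} \hfill\vspace{0.1cm}

All channels in this paper act on $N$ qubits and are uniform mixtures of unitary conjugations,
\begin{equation}\label{eq:Phi}
\Phi:A\in\mathcal M_{2^N}(\C)\mapsto\frac1d\sum_{s=1}^d U_sAU_s^*\in\mathcal M_{2^N}(\C),
\end{equation}
where repetitions among $U_1,\ldots,U_d$ are allowed. We write $\Pi:A\mapsto\tr(A)I/2^N$ for the fully depolarizing channel. We write $\|\cdot\|_\infty$ for the operator norm, which for maps on matrices is taken with respect to the Hilbert--Schmidt inner product. Thus $\|\Phi-\Pi\|_\infty$ is the norm of $\Phi$ on traceless matrices, or equivalently its second largest singular value, counted with multiplicity.

For fixed $d\geq2$ and $N\to\infty$, every channel of the form \eqref{eq:Phi} satisfies
\begin{equation}\label{eq:AB}
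\|\Phi-\Pi\|_\infty\geq\frac{2\sqrt{d-1}}{d}-o(1),
\end{equation}
see \cite{Hastings,Pisier} and \cite[Lemma 1.4]{Lancien}. This is the sense in which the Ramanujan expanders of the next definition are optimal.

\begin{definition}[Ramanujan expander]
The channel \eqref{eq:Phi} is a $(d,\lambda)$ expander if $\|\Phi-\Pi\|_\infty\leq\lambda$. It is a Ramanujan expander if this holds with $\lambda=2\sqrt{d-1}/d$.
\end{definition}

\subsection{Clifford unitaries and circuits on a line} \label{sec:clifford} \hfill\vspace{0.1cm}

Let $W$ be an $\F_2$-vector space of dimension $2n$ with a non-degenerate alternating form $\omega$. Matching a symplectic basis $u_1,\ldots,u_{2n}$ of $W$ with the Pauli operators $X_1,Z_1,\ldots,X_n,Z_n$ labels the $n$-qubit Pauli strings, up to phases, by the elements of $W$. The strings labeled by $v$ and $w$ commute if and only if $\omega(v,w)=0$.

Given any bilinear form $b$ with $b(v,w)+b(w,v)=\omega(v,w)$, we can fix the phases so that the strings $P_w$ obey
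\begin{equation}\label{eq:weyl}
P_vP_w=(-1)^{b(v,w)}P_{v+w}.
\end{equation}
To do so, normalize $P_{u_j}$ so that $P_{u_j}^2=(-1)^{b(u_j,u_j)}I$. Then, for $w=\sum_jw_ju_j$, set
\[ P_w=(-1)^{\sum_{j<l}w_jw_lb(u_j,u_l)}P_{u_1}^{w_1}\cdots P_{u_{2n}}^{w_{2n}}. \]
The $P_w$ form an orthogonal basis of $\mathcal M_{2^n}(\C)$.

A unitary $U$ is Clifford if $UP_wU^*$ is proportional to $P_{Sw}$ for all $w$, for some $S\in Sp(W)$ which we call the symplectic part of $U$. Every $S\in Sp(W)$ occurs, and it determines $U$ up to multiplication by a Pauli string and a phase. We will produce Clifford unitaries as follows. Suppose that $S\in Sp(W)$ and $Q:W\to\F_2$ satisfy
\begin{equation}\label{eq:polar}
Q(v+w)+Q(v)+Q(w)=b(Sv,Sw)+b(v,w)\qquad\text{for all }v,w\in W.
\end{equation}
By \eqref{eq:weyl}, the map $P_w\mapsto(-1)^{Q(w)}P_{Sw}$ then extends to a $*$-automorphism of $\mathcal M_{2^n}(\C)$. It is therefore the conjugation by a Clifford unitary.

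The qubits are placed on a line. A layer is a tensor product of gates, each acting on one qubit or on two adjacent qubits. A circuit of depth $D$ is a product of $D$ layers, and it is a Clifford circuit if all its gates are Clifford. We never use ancillas or measurements. Maslov and Roetteler \cite{MR} showed that every Clifford unitary on $n$ qubits is, up to a phase, a Clifford circuit of depth $O(n)$ on a line, which can be found in polynomial time.

\subsection{Presentation of the problem and main results} \hfill\vspace{0.1cm}

How simple can the Kraus operators of an optimal expander be? Hastings \cite{Hastings} showed that Haar distributed unitaries asymptotically attain the bound \eqref{eq:AB}. Lancien \cite{Lancien} proved that $d\geq N^{4+\epsilon}$ independent samples from any unitary $2$-design typically give $\|\Phi-\Pi\|_\infty\leq(2+o(1))/\sqrt d$. This applies to the Clifford group, and it is suggested in \cite[Section 4]{Lancien} that an explicit optimal expander might be found there. That suggestion is our starting point.

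Earlier explicit constructions fall into two groups. In the first, the expansion is optimal. One evaluates the generators of a Ramanujan Cayley graph \cite{LPS,Morgenstern}, or their analogues in a compact group, in an irreducible representation. The passage from Cayley graphs to quantum expanders is due to Ben-Aroya, Schwartz and Ta-Shma \cite{BST} and to Harrow \cite{Harrow}, and the difficulty lies in implementing the representation. Iyer, Jain, Jordan and Somma \cite{IJJS} gave efficient approximate circuits for representations of $SU(2)$, which reach the Ramanujan bound up to any additive error. Jain \cite{Jain} removed this error by working with the odd part of the Weil representation. In both works the circuits have size polynomial in the number of qubits.

In the second group, the circuits are very simple but the proven gap is far from optimal. Gross and Eisert \cite{GE} quantized the Margulis expander by Clifford unitaries in odd dimension. Anshu, Balasubramanian, Haferkamp, Harrow and Tan \cite{ABHHT} found $16$ circuits of depth $1$ on a ring of qubits, made of Pauli and CNOT gates, whose mixture has spectral gap at least $1/(2\cdot10^8)$. Related circuits appear in \cite{LH}. The amplification method of Jeronimo, Mittal, Roy and Wigderson \cite{JMRW} turns a constant gap into $(d,\lambda)$ expansion with $d=\lambda^{-2-o(1)}$, which does not reach the Ramanujan bound.

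We show that one construction can have both features. Its smallest case can be written down directly. Let $X,Y,Z$ be the Pauli matrices and $H=(X+Z)/\sqrt2$. Let $R_1$ be a one-qubit gate whose conjugation sends $X\mapsto Y\mapsto Z\mapsto X$. Define three two-qubit Clifford gates by
\[ \mathrm{CNOT}\ket{a,b}=\ket{a,a+b},\qquad R_2\ket{a,b}=\ket{b,a+b},\qquad J=\ketbra00\otimes Y+\ketbra11\otimes Z. \]
On $N=2m+1$ qubits, with $m\geq1$, consider the two layers
\begin{equation}\label{eq:VR}
V=X\otimes\mathrm{CNOT}^{\otimes(m-1)}\otimes J\qquad\text{and}\qquad R=R_2^{\otimes m}\otimes R_1.
\end{equation}
On $N=2m+2$ qubits, append a factor $H$ to $V$ and a factor $R_1$ to $R$. Theorem \ref{th:three} states that, for every $N\geq3$, the uniform mixture of
\[ V,\qquad RVR^*,\qquad R^*VR \]
is a Ramanujan expander.

Our main result is Theorem \ref{th:main}. For every $d=2^r+1$ with $r\geq1$ and every $N\geq1$, it gives a self-adjoint Ramanujan expander on $N$ qubits whose $d$ unitaries are Clifford circuits of depth $O(\log d)$ on a line. The circuits are computed deterministically in time polynomial in $N$ and $d$. There is no error term, and no relation between $N$ and $d$ is required. To our knowledge, Ramanujan expanders of fixed degree on arbitrarily many qubits were not previously known to exist with Clifford Kraus operators, or with Kraus operators of bounded depth.

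For $d$ not of the form $2^r+1$ we lose a constant factor and obtain $(d,7/\sqrt d)$ expanders (Corollary \ref{cor:alld}). Finally, Theorem \ref{th:lower} shows that, for fixed $d$ and $N\to\infty$, a $(d,\lambda)$ expander on a line needs depth at least $\frac14\log_2(1/\lambda)$, whatever gates are allowed. In that regime the depth of our circuits is therefore optimal up to a constant factor.

The closest classical results are those of Viola and Wigderson \cite{VW} and of Batra, Saxena and Shringi \cite{BSS}. They used Morgenstern's generators to build bipartite Ramanujan graphs in which each bit of a neighbor of a vertex depends on a bounded number of bits of that vertex. We borrow their idea that generators of bounded polynomial degree act locally. All our results concern a single copy of the system. We do not obtain the $k$-copy tensor product expanders of \cite{Lancien} for $k\geq2$.

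\subsection{Proof strategy and main technical tool} \label{sec:tool} \hfill\vspace{0.1cm}

Following Morgenstern \cite{Morgenstern}, we take our $d$ generators in a quaternion algebra over $\F_2(t)$, which we describe by twisted polynomials as in \cite{LSV}. These generators act symplectically on truncated power series over $\F_4$, and we use such series as Pauli labels.

It is not enough to pick arbitrary Clifford unitaries with these symplectic parts. Number theory only controls representations that factor through a congruence quotient, so the signs in \eqref{eq:polar} must satisfy all the relations of such a quotient. There is no general way to arrange this, because the Clifford group on three or more qubits does not split over the symplectic group \cite{Griess}. We also need the representation to be irreducible on the whole register. The main new ingredient is formula \eqref{eq:Q}, a choice of signs which meets both requirements.

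We now introduce the notation needed to state our main tool. Let $K=\F_4=\{0,1,\xi,\bar\xi\}$, where $\bar a=a^2$ and $\xi+\bar\xi=1$. The bar acts coefficientwise on polynomials and Laurent series in $t$. Let $F=\F_2(t)$ and
\[ B=K(t)\oplus K(t)z,\qquad z^2=t,\qquad z\alpha=\bar\alpha z\quad\text{for }\alpha\in K(t). \]
This is a quaternion algebra over $F$ (we refer to \cite{Voight} for background). The conjugate and the reduced norm of $g=\alpha+\beta z$ are
\[ g^\dagger=\bar\alpha+\beta z\qquad\text{and}\qquad\nu(g)=gg^\dagger=\alpha\bar\alpha+t\beta\bar\beta. \]
The norm is multiplicative. Its two terms have degrees of different parity, so $B$ is a division algebra. We set $\cO=K[t]\oplus K[t]z$, the ring of twisted polynomials in $z$ over $K$.

The places $\wp$ of $F$ are the irreducible polynomials of $\F_2[t]$ together with $\infty$. We write $0$ for the place $t$, and a subscript denotes completion. For example $F_0=\F_2((t))$, $F_\infty=\F_2((1/t))$ and $\cO_0=K[[t]]\oplus K[[t]]z$. For $\wp\neq0,\infty$, the ring $\cO/\wp\cO$ is a quaternion algebra over a finite field, hence a matrix algebra. It follows that $\cO_\wp$ is the ring of $2\times2$ matrices over the integers of $F_\wp$, with $\nu$ as determinant.

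Let $B_\A^\times$ be the group of families $(x_\wp)\in\prod_\wp B_\wp^\times$ such that $x_\wp\in\cO_\wp^\times$ for all but finitely many $\wp$. It contains $B^\times$ diagonally, and its center is the idele group $\A^\times$ of $F$. For a place $p\neq0,\infty$, let $\Delta_p$ be the set of elements of $\cO_p$ whose norm has valuation $1$. The Hecke operator acts on right $\cO_p^\times$-invariant functions $f:B_\A^\times\to\C$ by
\[ T_pf(x)=\sum_{y\in\Delta_p/\cO_p^\times}f(xy_p), \]
where $y_p$ has component $y$ at $p$ and $1$ elsewhere.

\begin{theorem}[Jacquet--Langlands, Drinfeld]\label{th:drinfeld}
Let $p\neq t$ be an irreducible polynomial of degree $r$. Let $f:B_\A^\times\to\C$ be left invariant under $B^\times\A^\times$ and right invariant under an open subgroup containing $\cO_p^\times$. If $T_pf=\mu f$ with $|\mu|>2\sqrt{2^r}$, then $f(x)$ depends only on $\nu(x)$.
\end{theorem}

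This is the usual combination of two results. The quotient $B^\times\A^\times\backslash B_\A^\times$ is compact, so $f$ lies in a finite sum of irreducible automorphic representations. The one-dimensional ones are characters of the norm. Each of the others has the same component at $p$ as a cuspidal automorphic representation of $GL_2$, by the Jacquet--Langlands correspondence \cite{JL} (see also \cite{BR}). Drinfeld \cite{Drinfeld} proved that such a component is tempered, which means that its Hecke eigenvalue has modulus at most $2\sqrt{2^r}$.

\section{Optimal expanders from Clifford unitaries}\label{sec:construction}

In this section we build the Clifford unitaries and prove the spectral bound. Their depth is studied in Section \ref{sec:circuits}.

\subsection{Main technical results} \hfill\vspace{0.1cm}

Fix $r\geq1$ and an irreducible polynomial $p\in\F_2[t]$ of degree $r$ such that
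\begin{equation}\label{eq:p}
p\equiv1+t\pmod{t^2}.
\end{equation}
Such a polynomial exists. Indeed, a generator of a normal basis of $\F_{2^r}$ has trace $1$, so the reciprocal of its minimal polynomial is an example. Our set of generators is
\[ \Sigma=\{g\in1+z\cO\ :\ \nu(g)=p\}. \]
It is stable under $g\mapsto g^\dagger=pg^{-1}$. Lemmas \ref{lem:generators} and \ref{lem:spectral} adapt the standard argument of \cite{LPS,Morgenstern} to representations defined at the two ramified places $0$ and $\infty$.

\begin{lemma}\label{lem:generators}
The set $\Sigma$ has $2^r+1$ elements and is a system of representatives of $\Delta_p/\cO_p^\times$. If $\alpha+\beta z\in\Sigma$, then the polynomials $\alpha^2$ and $t\beta^2$ have degree at most $r$.
\end{lemma}

\begin{proof}
For $g=\alpha+\beta z\in\cO$, the degree of $\nu(g)$ is $\max(2\deg\alpha,2\deg\beta+1)$, which is also the degree of $g$ as a polynomial in $z$. This proves the last claim and shows that $\cO^\times=K^\times$. By Euclidean division in $z$, every non-zero right ideal of $\cO$ has the form $g\cO$. Its generator $g$ is unique up to right multiplication by $K^\times$, and its index is $4^{\deg g}$.

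The classes in $\Delta_p/\cO_p^\times$ correspond, through $y\mapsto y\cO_p$, to the non-zero proper right ideals of $\cO_p/p\cO_p=\cO/p\cO\simeq\mathcal M_2(\F_{2^r})$. There are $2^r+1$ of these, each of index $4^r$. Their preimages in $\cO$ are the ideals $g\cO$ with $\deg g=r$ and $p\in g\cO$. These two conditions force $\nu(g)$ to be a divisor of $p^2$ of degree $r$, so $\nu(g)=p$. Conversely, $\nu(g)=p$ implies both of them. Since $p(0)=1$, such a $g$ has a non-zero constant term, so exactly one element of $gK^\times$ lies in $\Sigma$.
\end{proof}

\begin{lemma}\label{lem:spectral}
Let $G_0$ be an open subgroup of $1+z\cO_0$ containing $\Sigma$ and $\F_2[[t]]^\times$. Let $G=G_0\times B_\infty^\times$, and let $G^1$ be the subgroup of pairs whose two components have norm $1$. Let $\rho$ be a finite-dimensional unitary representation of $G$ whose kernel is open and contains $\mathcal Z=\F_2[[t]]^\times\times F_\infty^\times$. If no non-zero vector is fixed by $G^1$, then
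\[ \Big\|\sum_{g\in\Sigma}\rho(g,g)\Big\|_\infty\leq2\sqrt{2^r}. \]
\end{lemma}

\begin{proof}
Write $\hat g=(g,g)$. The operator $\sum_{g\in\Sigma}\rho(\hat g)$ is self-adjoint, because $\Sigma$ is stable under $g\mapsto pg^{-1}$ and $(p,p)\in\mathcal Z$. Let $\psi$ be a unit eigenvector, with eigenvalue $\mu$.

Put $\cU=\prod_{\wp\neq0,\infty}\cO_\wp^\times$, and view $G$ and $\cU$ as commuting subgroups of $B_\A^\times$. An element of $B^\times\cap G\,\cU$ is a unit at every place other than $\infty$, so it belongs to $\cO^\times=K^\times$. It also belongs to $1+z\cO_0$, so it equals $1$. Every element of $\Omega=B^\times G\,\cU$ therefore has a unique decomposition $\gamma hu$ with $\gamma\in B^\times$, $h\in G$ and $u\in\cU$. Define
\[ f(\gamma hu)=\bra\psi\rho(h)\ket\psi,\qquad f=0\ \text{ outside }\Omega. \]
Since $\F_2[t]$ is a principal ideal domain, $\A^\times\subset F^\times\mathcal Z\,\cU$. Hence $\Omega$ and $f$ are left invariant under $B^\times\A^\times$. They are also right invariant under the open subgroup $(\ker\rho)\,\cU$.

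We claim that $T_pf=\mu f$. Each $g\in\Sigma$ is a unit at all places other than $p$ and $\infty$. So for $h\in G$ we have
\[ hg_p=g\cdot(\hat g^{-1}h)\cdot u_g, \]
where $u_g\in\cU$ has component $1$ at $p$ and $g^{-1}$ at the places $\wp\neq0,\infty,p$. Let $x=\gamma hu\in\Omega$. Left multiplication by $u$ permutes the classes in $\Delta_p/\cO_p^\times$. By Lemma \ref{lem:generators}, all the points $xg_p$ with $g\in\Sigma$ thus belong to $\Omega$, and
\[ T_pf(x)=\sum_{g\in\Sigma}f(hg_p)=\sum_{g\in\Sigma}\bra\psi\rho(\hat g)^{-1}\rho(h)\ket\psi=\mu f(x). \]
Now let $x\notin\Omega$. If some $xg_p$ were in $\Omega$, then so would be $xg_p(g^\dagger)_p$, by what we just proved. This is impossible because $g_p(g^\dagger)_p\in\A^\times$. Hence $T_pf(x)=0=\mu f(x)$, and the claim follows.

If $|\mu|>2\sqrt{2^r}$, Theorem \ref{th:drinfeld} gives $\bra\psi\rho(h)\ket\psi=f(h)=f(1)=1$ for all $h\in G^1$. Then $\psi$ is fixed by $G^1$, contrary to our assumption.
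\end{proof}

We now turn to the construction of $\rho$. Let $\wp\in\{0,\infty\}$. For Laurent series $v,w\in K\otimes F_\wp$, set
\[ \langle v,w\rangle=v\bar w+\bar vw\in F_\wp,\qquad\partial w=t\,\frac{\mathrm dw}{\mathrm dt},\qquad\theta w=\partial w+\xi w. \]
The form $\langle\cdot,\cdot\rangle$ is $F_\wp$-bilinear, symmetric and alternating. Its restriction to $K$ is non-degenerate. To $g=\alpha+\beta z\in B_\wp^\times$ we attach an $F_\wp$-linear map, a vector and a scalar:
\begin{equation}\label{eq:Skd}
S_gw=\frac{\alpha^2w+t\beta^2\bar w}{\nu(g)},\qquad\kappa_g=\frac{\alpha\beta}{\nu(g)},\qquad\delta_g=\frac{\partial\nu(g)}{\nu(g)}.
\end{equation}
Squares have zero derivative in characteristic $2$. So for $g\in F_\wp^\times$ we have $S_g=\mathrm{id}$, $\kappa_g=0$ and $\delta_g=0$.

\begin{lemma}\label{lem:identities}
For all $g,h\in B_\wp^\times$ and $v,w\in K\otimes F_\wp$,
\begin{gather}
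S_{gh}=S_gS_h,\qquad\kappa_{gh}=\kappa_g+S_g\kappa_h,\qquad\delta_{gh}=\delta_g+\delta_h,\label{eq:I1}\\
(S_gw)\overline{(S_gw)}=w\bar w+t\langle\kappa_g,S_gw\rangle^2,\label{eq:I2}\\
\langle S_gv,S_gw\rangle=\langle v,w\rangle,\label{eq:I3}\\
\langle S_gv,\theta S_gw\rangle=\langle v,\theta w\rangle+\delta_g\langle v,w\rangle.\label{eq:I4}
\end{gather}
\end{lemma}

\begin{proof}
Write $\nu=\nu(g)$ and $e=\alpha\bar\beta w+\bar\alpha\beta\bar w\in F_\wp$. Expanding the products gives
\[ g\,\xi\,g^\dagger=\nu\xi+t\beta\bar\beta+\alpha\beta z\qquad\text{and}\qquad g\,wz\,g^\dagger=te+(\alpha^2w+t\beta^2\bar w)z. \]
Hence $g(\xi+wz)g^{-1}\equiv\xi+(S_gw+\kappa_g)z$ modulo the center $F_\wp$. So $w\mapsto S_gw+\kappa_g$ is an action of $B_\wp^\times$, which proves the first two identities in \eqref{eq:I1}. The third one holds because $\nu$ is multiplicative.

Next, we have
\[ \nu^2\langle\kappa_g,S_gw\rangle=(\alpha\bar\alpha+t\beta\bar\beta)e=\nu e\qquad\text{and}\qquad\nu^2(S_gw)\overline{(S_gw)}=\nu^2w\bar w+te^2. \]
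This proves \eqref{eq:I2}. The last term of \eqref{eq:I2} is additive in $w$, so polarizing gives \eqref{eq:I3}.

Finally, $\theta(\alpha^2w)=\alpha^2\theta w$ and
\[ \theta(t\beta^2\bar w)=t\beta^2\big(\partial\bar w+(1+\xi)\bar w\big)=t\beta^2\,\overline{\theta w}. \]
Differentiating the denominator in \eqref{eq:Skd} as well, we obtain $\theta S_gw=S_g\theta w+\delta_gS_gw$. Together with \eqref{eq:I3}, this yields \eqref{eq:I4}.
\end{proof}

Fix an odd integer $n=2m+1$, with $m\geq0$, and work at the place $0$. Let $\Lambda:\F_2[[t]]\to\F_2$ extract the coefficient of $t^{2m}$, and set
\[ W=K[[t]]/(t^n),\qquad\omega(v,w)=\Lambda\big(\langle v,w\rangle\big),\qquad b(v,w)=\Lambda\big(\langle v,\theta w\rangle\big). \]
The space $W$ has dimension $2n$ over $\F_2$, and $\omega$ is alternating and non-degenerate. We have
\[ \langle v,\theta w\rangle+\langle w,\theta v\rangle=\partial\langle v,w\rangle+(\xi+\bar\xi)\langle v,w\rangle, \]
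and $\Lambda\circ\partial=0$ because $2m$ is even. Thus $b(v,w)+b(w,v)=\omega(v,w)$. Let $(P_w)_{w\in W}$ be any labeling of the $n$-qubit Pauli strings that satisfies \eqref{eq:weyl}. We will specify it in Section \ref{sec:circuits}.

By \eqref{eq:p}, the series $\delta=\partial p/p$ is $t$ times a unit. Define
\[ G_0=\{g\in1+z\cO_0\ :\ \delta_g\equiv0\ \text{ or }\ \delta_g\equiv\delta\pmod{t^n}\}. \]
By \eqref{eq:I1}, this is an open subgroup of $1+z\cO_0$. It contains $\Sigma$, the scalars $\F_2[[t]]^\times$, and all elements of $1+z\cO_0$ of norm $1$. For $g\in G_0$, the map $S_g$ preserves $K[[t]]$ and is the identity modulo $t$. By \eqref{eq:I3}, it induces an element of $Sp(W)$.

Since squaring is additive, we can define a second $\F_2$-linear form $L:\F_2[[t]]\to\F_2$ by
\[ L(1)=0\qquad\text{and}\qquad L(\delta e)=\Lambda(t\delta e^2)\quad\text{for }e\in\F_2[[t]]. \]
If $\delta e$ has valuation $j$, then $t\delta e^2$ has valuation $2j$. So $L$ vanishes on multiples of $t^{m+1}$, and $L=0$ when $m=0$. In all cases we get
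\begin{equation}\label{eq:L}
L\big(t^{2m}e\big)=0\qquad\text{and}\qquad L(\delta_ge)=\Lambda(t\delta_ge^2)\qquad\text{for all }e\in\F_2[[t]],\ g\in G_0.
\end{equation}

Call $\eta\in W$ admissible if all its coefficients, except possibly that of $t^{2m}$, lie in $\F_2$. Multiplication by such an $\eta$ commutes on $W$ with every $S_g$, $g\in G_0$, because $S_g$ is $\F_2[[t]]$-linear and is the identity modulo $t$. The choice $\eta=1$ suffices for the main theorem, and the extra freedom is only used to derive the closed form \eqref{eq:VR}. For $g\in G_0$ and $w\in W$, define
\begin{equation}\label{eq:Q}
Q_g(w)=\Lambda(\delta_gw\bar w)+L\big(\langle\kappa_g,\theta S_gw\rangle\big)+\omega(\eta\kappa_g,S_gw),\qquad\rho_\eta(g)P_w=(-1)^{Q_g(w)}P_{S_gw}.
\end{equation}
The first term of $Q_g$ ensures \eqref{eq:polar}, the second makes $\rho_\eta$ multiplicative, and the third removes the non-scalar fixed points.

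\begin{lemma}\label{lem:rep}
Let $\eta$ be admissible. Then $\rho_\eta$ is a representation of $G_0$ on $\mathcal M_{2^n}(\C)$ by Clifford conjugations. Its kernel is open and contains $\F_2[[t]]^\times$.
\end{lemma}

\begin{proof}
The last two terms of $Q_g$ are additive in $w$. Hence, by \eqref{eq:I4},
\[ Q_g(v+w)+Q_g(v)+Q_g(w)=\Lambda\big(\delta_g\langle v,w\rangle\big)=b(S_gv,S_gw)+b(v,w). \]
So \eqref{eq:polar} holds, and $\rho_\eta(g)$ is a Clifford conjugation.

To prove that $\rho_\eta(gh)=\rho_\eta(g)\rho_\eta(h)$, we must check that
\begin{equation}\label{eq:cocycle}
Q_{gh}(w)+Q_g(S_hw)+Q_h(w)=0.
\end{equation}
Put $v=S_hw$ and $e=\langle\kappa_h,v\rangle$. We use \eqref{eq:I1} to compute the contribution of each of the three terms of \eqref{eq:Q} to the left-hand side. By \eqref{eq:I2}, the first term contributes
\[ \Lambda\big(\delta_g(w\bar w+v\bar v)\big)=\Lambda(t\delta_ge^2). \]
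By \eqref{eq:I4}, the second contributes
\[ L\big(\langle S_g\kappa_h,\theta S_gv\rangle+\langle\kappa_h,\theta v\rangle\big)=L(\delta_ge). \]
These two quantities cancel by \eqref{eq:L}. The third term contributes $\omega(\eta S_g\kappa_h,S_gv)+\omega(\eta\kappa_h,v)$, which vanishes because $S_g$ is symplectic and commutes with $\eta$. This proves \eqref{eq:cocycle}.

If $g\in\F_2[[t]]^\times$ or $g\in1+t^n\cO_0$, then modulo $t^n$ we have $S_g=\mathrm{id}$, $\kappa_g=0$ and $\delta_g=0$. So $\rho_\eta(g)$ is the identity.
\end{proof}

\begin{lemma}\label{lem:irreducible}
Let $\eta$ be admissible, with $\eta(0)\neq0$. If a matrix $A$ is fixed by $\rho_\eta(g)$ for all $g\in G_0$ of norm $1$, then $A$ is a multiple of the identity.
\end{lemma}

\begin{proof}
Let $w\in W$ be non-zero, with lowest term $at^j$, and put $i=2m-j\geq0$. Choose $c\in K^\times$ such that $\langle\eta(0)c,a\rangle=1$. There exists $\alpha\in1+t^{2i+1}K[[t]]$ with $\alpha\bar\alpha=1+t^{2i+1}$. Indeed, its coefficients can be found one at a time, because the trace $K\to\F_2$ is onto. Then $g=\alpha+ct^iz$ has norm $1$ and lies in $G_0$.

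The map $S_g$ is the identity modulo $t^{2i+1}$, and $j+2i+1\geq n$. So $S_gw=w$. Moreover $\delta_g=0$, and $\kappa_g$ has lowest term $ct^i$. The first term of $Q_g(w)$ is therefore $0$. The second is $0$ by \eqref{eq:L}, since $\langle\kappa_g,\theta w\rangle$ is divisible by $t^{i+j}=t^{2m}$. The third is $\langle\eta(0)c,a\rangle=1$. Hence $\rho_\eta(g)P_w=-P_w$.

The map $\rho_\eta(g)$ preserves the Hilbert--Schmidt inner product and fixes $A$, so $A$ is orthogonal to $P_w$. As this holds for every $w\neq0$, the matrix $A$ is a multiple of $P_0=I$.
\end{proof}

To handle an even number of qubits, we obtain one more qubit from the place $\infty$. The one-qubit Clifford conjugations act on the Bloch sphere as the rotation group of the cube, which is the permutation group of its four diagonals. The Pauli conjugations form the normal subgroup of order $4$. Label the diagonals by $K$, in any way. Then permutations of $K$ correspond to Clifford conjugations, and translations of $K$ correspond to Pauli conjugations.

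\begin{lemma}\label{lem:extra}
The maps $y\mapsto S_gy+t\kappa_g$, for $g\in B_\infty^\times$, preserve $K[[1/t]]$ and induce an action of $B_\infty^\times$ on its residue field $K$. Let $\rho_\infty$ be the corresponding representation on $\mathcal M_2(\C)$ by Clifford conjugations. Its kernel is open and contains $F_\infty^\times$. The only matrices fixed by all elements of norm $1$ are the multiples of the identity.
\end{lemma}

\begin{proof}
These maps form an action by \eqref{eq:I1}. Since $\deg\nu(g)=\max(2\deg\alpha,2\deg\beta+1)$, each of $\alpha^2$, $t\beta^2$ and $t\alpha\beta$ has degree at most $\deg\nu(g)$. So the action preserves $K[[1/t]]$ and descends to $K$. The induced permutation of $K$ is a locally constant function of $g$, and it is trivial for $g\in F_\infty^\times$.

As in the previous proof, choose $\alpha\in1+t^{-1}K[[1/t]]$ with $\alpha\bar\alpha=1+1/t$. For $c\in K^\times$, the element $\alpha+(c/t)z$ has norm $1$ and acts on $K$ as $y\mapsto y+c$. A matrix fixed by these elements commutes with $X$, $Y$ and $Z$, so it is scalar.
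\end{proof}

\subsection{Implication concerning mixtures of Clifford unitaries} \hfill\vspace{0.1cm}

Given $N\geq1$, let $n=2m+1$ be the odd element of $\{N-1,N\}$, and let $d=2^r+1$. Define
\begin{equation}\label{eq:channel}
\Phi=\frac1d\sum_{g\in\Sigma}\rho_\eta(g)\quad\text{if }N=n,\qquad\Phi=\frac1d\sum_{g\in\Sigma}\rho_\eta(g)\otimes\rho_\infty(g)\quad\text{if }N=n+1.
\end{equation}

\begin{corollary}\label{cor:ramanujan}
If $\eta$ is admissible and $\eta(0)\neq0$, then \eqref{eq:channel} is a self-adjoint uniform mixture of $d$ Clifford conjugations on $N$ qubits, and
\[ \|\Phi-\Pi\|_\infty\leq\frac{2\sqrt{d-1}}d. \]
\end{corollary}

\begin{proof}
For $(g,h)\in G_0\times B_\infty^\times$, set $\rho(g,h)=\rho_\eta(g)$ if $N=n$, and $\rho(g,h)=\rho_\eta(g)\otimes\rho_\infty(h)$ if $N=n+1$. By Lemmas \ref{lem:rep} and \ref{lem:extra}, this is a unitary representation whose kernel is open and contains $\mathcal Z$. In particular $\Phi$ is self-adjoint, since $\Sigma$ is stable under $g\mapsto pg^{-1}$.

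The group $G^1$ is the direct product of the two norm $1$ subgroups. By Lemmas \ref{lem:irreducible} and \ref{lem:extra}, it fixes only the multiples of the identity. We conclude by applying Lemma \ref{lem:spectral} to the restriction of $\rho$ to traceless matrices.
\end{proof}

\section{Optimal expanders from shallow circuits}\label{sec:circuits}

We are still free to choose the labeling $(P_w)_{w\in W}$, and we now use this freedom to make the circuits shallow. We treat $d=3$ first, since every gate can then be written down. The general case does not depend on it.

\subsection{The case of three Kraus operators} \hfill\vspace{0.1cm}

\begin{theorem}\label{th:three}
Let $N\geq3$, and let $V$ and $R$ be the layers defined in \eqref{eq:VR}, with the additional factors $H$ and $R_1$ if $N$ is even. Then $V$, $RVR^*$ and $R^*VR$ are Clifford circuits of depth at most $3$, and their uniform mixture $\Phi$ satisfies
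\[ \|\Phi-\Pi\|_\infty\leq\frac{2\sqrt2}3. \]
\end{theorem}

\begin{proof}
The claim on the depth is clear. We show that $\Phi$ has the form \eqref{eq:channel} with $r=1$ and $p=1+t$. In this case $\Sigma$ consists of the elements $g_c=1+cz$, $c\in K^\times$, which satisfy $g_c^2=p$. Writing $S_c$ and $\kappa_c$ for $S_{g_c}$ and $\kappa_{g_c}$, and $x=t/p$, we get from \eqref{eq:Skd}
\begin{equation}\label{eq:Sc}
S_cw=w+xc\langle c,w\rangle,\qquad\kappa_c=c/p.
\end{equation}

\emph{Rewriting the circuits.} Assume first that $N=2m+1$. Group the first $2m$ qubits in pairs, and identify the basis state $\ket{a,b}$ of a pair with $y=a+\xi b\in K$. Then $b=\langle1,y\rangle$, and $R_2$ is the multiplication by $\xi$. On the last qubit, put $(\sigma_0,\sigma_1,\sigma_\xi,\sigma_{\bar\xi})=(I,X,Y,Z)$. For $c\in K^\times$, define
\[ V_c\,\ket{y_1,\ldots,y_m}\otimes\ket\psi=\ket{y_1+c,\ y_2+c\langle c,y_1\rangle,\ \ldots,\ y_m+c\langle c,y_{m-1}\rangle}\otimes\sigma_{c\xi+c\langle c,y_m\rangle}\ket\psi. \]
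We have $V_1=V$ and $RV_cR^*=V_{\xi c}$. Since $R^3$ is scalar, the $V_c$ are our three unitaries. Each $V_c$ preserves all the bits $\langle c,y_i\rangle$, and hence $V_c^2=I$.

\emph{Symplectic parts.} Consider the following elements of $\F_2[[t]]/(t^{2m+1})$:
\[ e_i=t^{i-1}p^{m-i}\quad(1\leq i\leq m),\qquad f_j=t^{2m+1-j}p^{j-1-m}\quad(1\leq j\leq m+1). \]
We have $\Lambda(e_ie_j)=0$, because $e_ie_j$ is a polynomial of degree $2m-2$. Next, $\Lambda(e_if_j)$ is the coefficient of $t^{j-i}$ in $(1+t)^{j-i-1}$, which is $1$ if $i=j$ and $0$ otherwise. Comparing valuations, $\Lambda(f_if_j)$ is $1$ if $i=j=m+1$ and $0$ otherwise. Multiplication by $x$ acts as
\[ xe_i=e_{i+1}\ \ (i<m),\qquad xe_m=f_m+f_{m+1},\qquad xf_j=f_{j-1}\ \ (j>1),\qquad xf_1=0. \]

For $a\in K$ and $i\leq m$, let $X_i(a)$ add $a$ to $y_i$, and let $Z_i(a)$ multiply by $(-1)^{\langle a,y_i\rangle}$. Give the Pauli strings $X_i(a)$, $Z_i(a)$ and $\sigma_a$ the labels $ae_i$, $af_i$ and $af_{m+1}$. By the values of $\Lambda$ just computed, this labeling matches the commutation relations with $\omega$. Put $k=\langle c,a\rangle\in\{0,1\}$. Up to phases, conjugation by $V_c$ acts as
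\begin{align*}
X_i(a)&\mapsto X_i(a)X_{i+1}(c)^k\quad(i<m), & X_m(a)&\mapsto X_m(a)\big(Z_m(c)\sigma_c\big)^k,\\
Z_i(a)&\mapsto Z_i(a)Z_{i-1}(c)^k\quad(i>1), & \sigma_a&\mapsto\sigma_aZ_m(c)^k.
\end{align*}
On the first pair we have exactly
\begin{equation}\label{eq:Z1}
V_cZ_1(a)V_c^*=(-1)^{\langle c,a\rangle}Z_1(a).
\end{equation}
Comparing with \eqref{eq:Sc}, the symplectic part of $V_c$ is $S_c$.

The symplectic part of $R$ is $w\mapsto\xi w$, which preserves $b$. So if we fix phases as in \eqref{eq:weyl}, then $RP_wR^*=(-1)^{\ell(w)}P_{\xi w}$ for a linear form $\ell$. Replace $P_w$ by $(-1)^{\ell(\xi w)}P_w$. This preserves \eqref{eq:weyl}, and since $1+\xi+\xi^2=0$ we now have $RP_wR^*=P_{\xi w}$.

\emph{Signs.} Let $Q^0_c$ be the function $Q_{g_c}$ of \eqref{eq:Q} for $\eta=0$. Clifford unitaries with the same symplectic part differ by a Pauli string, so there are $v_c\in W$ such that
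\[ V_cP_wV_c^*=(-1)^{Q^0_c(w)+\omega(v_c,S_cw)}P_{S_cw}. \]
We make three observations about these vectors.
\begin{itemize}
\item Formulas \eqref{eq:Q} and \eqref{eq:Sc} give $S_{\xi c}(\xi w)=\xi S_cw$ and $Q^0_{\xi c}(\xi w)=Q^0_c(w)$. So $RV_cR^*=V_{\xi c}$ implies $v_{\xi c}=\xi v_c$, that is, $v_c=cv_1$.
\item By \eqref{eq:cocycle} and $g_1^2=p$, we have $Q^0_1(w)+Q^0_1(S_1w)=0$. So $V_1^2=I$ implies $S_1v_1=v_1$. By \eqref{eq:Sc} this reads $x(v_1+\bar v_1)=0$, which says that $v_1$ is admissible.
\item The label of $Z_1(a)$ is $af_1=at^{2m}$, and $Q^0_c$ vanishes on it by \eqref{eq:L}. So \eqref{eq:Z1} gives $v_1(0)=1$.
\end{itemize}
Consequently $\eta=pv_1$ is admissible, $\eta(0)=1$ and $v_c=\eta\kappa_c$. The conjugation by $V_c$ is thus $\rho_\eta(g_c)$, and Corollary \ref{cor:ramanujan} applies.

\emph{Even $N$.} In Lemma \ref{lem:extra}, the element $g_c$ acts on $K$ as $y\mapsto c^2\bar y+c$, which is the transposition of $0$ and $c$. The gates $H$, $R_1HR_1^*$ and $R_1^*HR_1$ induce the three transpositions that move the diagonal through $(1,1,1)$. For a suitable labeling of the diagonals, their conjugations are therefore $\rho_\infty(g_1)$, $\rho_\infty(g_\xi)$ and $\rho_\infty(g_{\bar\xi})$. Corollary \ref{cor:ramanujan} applies again.
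\end{proof}

\subsection{The general case} \hfill\vspace{0.1cm}

We return to an arbitrary $r\geq1$. The second half of the next proof is the usual two-layer decomposition of a one-dimensional cellular automaton of trivial index (see \cite{GNVW}), written for symplectic maps.

\begin{lemma}\label{lem:local}
There is a symplectic basis of $W$ in which each $S_g$, $g\in\Sigma$, is a product of two block diagonal symplectic maps, every block acting on at most $4r$ consecutive qubits.
\end{lemma}

\begin{proof}
For $0\leq i\leq m/r$, define
\[ W_i=\big\{t^{m-ir}p^{-i}h\ :\ h\in K[t],\ \deg h\leq2ir\big\}\subset W, \]
and set $W_i=W$ for $i>m/r$. Let $w\in W_i$ come from a non-zero $h$ with lowest term $at^j$, and let $w'\in W_i$ come from $h'=a't^{2ir-j}$. Then $\omega(w,w')=\langle a,a'\rangle$. Hence $W_i$ is a non-degenerate subspace, of dimension $2\min(2ir+1,n)$ over $\F_2$.

Each $W_i$ is stable under the bar. Also, $(q/p)W_i\subset W_{i+1}$ for every $q\in K[t]$ of degree at most $r$, as we see by replacing $h$ with $t^rqh$. Taking $q=p$ gives $W_i\subset W_{i+1}$. We may thus choose a symplectic basis in which every $W_i$ is the space of labels of the first $\min(2ir+1,n)$ qubits.

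Let $g\in\Sigma$ and $S=S_g$. By Lemma \ref{lem:generators} and \eqref{eq:Skd}, both $S$ and $S^{-1}=S_{g^\dagger}$ map $W_i$ into $W_{i+1}$. So
\[ W_{i-1}\subset SW_i\subset W_{i+1}\qquad\text{for all }i\geq1. \]
Set $E_i=W_{i+1}\cap W_{i-1}^\perp$, which is the space of labels of at most $4r$ consecutive qubits. Its subspaces $W_i\cap W_{i-1}^\perp$ and $SW_i\cap W_{i-1}^\perp$ are non-degenerate and have equal dimension. Hence some symplectic map of $E_i$ sends the first onto the second.

We have $W=W_0\oplus E_1\oplus E_3\oplus\cdots$. Let $S'$ be the direct sum of the identity on $W_0$ and of these maps for odd $i$. Then $S'W_i=SW_i$ for all odd $i$. The symplectic map $S''=(S')^{-1}S$ therefore preserves $W_1,W_3,\ldots$, so it is block diagonal for the decomposition $W=W_1\oplus E_2\oplus E_4\oplus\cdots$. The factorization $S=S'S''$ has the required form.
\end{proof}

\begin{theorem}\label{th:main}
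There is an absolute constant $C$ such that the following holds. Let $N\geq1$, $r\geq1$ and $d=2^r+1$. There are Clifford circuits $U_1,\ldots,U_d$ of depth at most $Cr$ on a line of $N$ qubits whose uniform mixture $\Phi$ is self-adjoint and satisfies
\[ \|\Phi-\Pi\|_\infty\leq\frac{2\sqrt{d-1}}d. \]
They can be computed deterministically in time polynomial in $N$ and $d$.
\end{theorem}

\begin{proof}
Take the channel \eqref{eq:channel}, with $\eta=1$ and with the labeling given by the basis of Lemma \ref{lem:local}. Self-adjointness and the spectral bound follow from Corollary \ref{cor:ramanujan}.

For $g\in\Sigma$, implement each block of $S'$ and $S''$ by a Clifford circuit of depth $O(r)$, using \cite{MR}. Disjoint blocks run in parallel, so this gives a circuit of depth $O(r)$ with symplectic part $S_g$. It implements $\rho_\eta(g)$ after multiplication by a suitable Pauli string, which costs one more layer. If $N$ is even, $\rho_\infty(g)$ is a single gate on the last qubit.

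The polynomial $p$ and the set $\Sigma$ are found by exhaustive search among at most $2^r$ and $4^r$ candidates. The remaining steps are arithmetic modulo $t^n$, linear algebra over $\F_2$ in dimension $2n$, and the synthesis of \cite{MR}. In particular, the Pauli correction is found by comparing signs on a basis of $W$.
\end{proof}

\begin{corollary}\label{cor:alld}
For all $N\geq1$ and $d\geq3$, one can compute, in time polynomial in $N$ and $d$, a list of $d$ Clifford circuits of depth $O(\log d)$ on a line of $N$ qubits whose uniform mixture is a $(d,7/\sqrt d)$ expander.
\end{corollary}

\begin{proof}
Let $r$ be the largest integer with $2^r+1\leq d$, so that $d-(2^r+1)<2^r$. Iterating, we write $d$ as a sum of distinct numbers $2^j+1$ with $1\leq j\leq r$, plus a remainder which is at most $2$. Concatenate the corresponding lists from Theorem \ref{th:main} and complete with copies of the identity. The triangle inequality gives
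\[ d\,\|\Phi-\Pi\|_\infty\leq2+\sum_{j=1}^r2\cdot2^{j/2}=2+(4+2\sqrt2)(2^{r/2}-1)\leq7\sqrt d. \qedhere \]
\end{proof}

\subsection{Optimality of the depth} \hfill\vspace{0.1cm}

On a long enough line, some two distant intervals are acted on in almost the same way by each of the $d$ circuits. The operator exchanging these intervals is then only disturbed near their endpoints, and this limits the expansion.

\begin{theorem}\label{th:lower}
Fix $d,D\geq1$ and $\epsilon>0$. If $N$ is large enough in terms of $d$, $D$ and $\epsilon$, then every uniform mixture $\Phi$ of $d$ circuits of depth $D$ on a line of $N$ qubits, with arbitrary gates, satisfies
\[ \|\Phi-\Pi\|_\infty\geq16^{-D}-\epsilon. \]
\end{theorem}

\begin{proof}
Let $U_1,\ldots,U_d$ be the circuits, and choose $\ell\geq1$ with $4^{-\ell}\leq\epsilon/2$. For an interval $\cI$ of $\ell$ qubits far from the ends of the line, let $\cI^+$ be $\cI$ enlarged by $D$ qubits on each side. Let $T_{s,\cI}$ be the unitary on $\cI^+$ obtained from $U_s$ by keeping only the gates contained in $\cI^+$. Each layer enlarges the support of an operator by at most one qubit on each side. So $U_sAU_s^*=T_{s,\cI}AT_{s,\cI}^*$ for every $A$ supported on $\cI$.

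The tuples $(T_{s,\cI})_{1\leq s\leq d}$ lie in the compact set $U(2^{\ell+2D})^d$. For $N$ large, the pigeonhole principle gives two intervals $\cI_1,\cI_2$ such that $\cI_1^+\cap\cI_2^+=\emptyset$ and $\|T_{s,\cI_1}-T_{s,\cI_2}\|_\infty\leq\epsilon/4$ for all $s$. Let $\mathsf F$ be the unitary that exchanges $\cI_1$ and $\cI_2$, and let $\tau$ denote the normalized trace. Fix $s$ and write $T=T_{s,\cI_1}$. Then
\[ \tau(\mathsf FU_s\mathsf FU_s^*)\geq\tau\big(\mathsf F(T\otimes T)\mathsf F(T\otimes T)^*\big)-\epsilon/2. \]

We evaluate the right-hand side by a standard computation on operator entanglement \cite{Zanardi}. Let $T=\sum_jc_jA_j\otimes A'_j$ be the operator Schmidt decomposition of $T$ between $\cI_1$ and $\cI_1^+\setminus\cI_1$. Here both families of operators are orthonormal for $\tau$, $c_j>0$ and $\sum_jc_j^2=1$. At most $2D$ gates cross this cut, and each has Schmidt rank at most $4$, so there are at most $16^D$ terms. We have
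\[ \mathsf F(T\otimes T)\mathsf F=\sum_{j,l}c_jc_l\,(A_l\otimes A'_j)\otimes(A_j\otimes A'_l). \]
Its inner product with $T\otimes T$ is $\sum_jc_j^4$, which is at least $16^{-D}$ by the Cauchy--Schwarz inequality. Finally, $\tau(\mathsf F^2)=1$ and $\tau(\mathsf F)=2^{-\ell}$. Averaging over $s$, we obtain
\[ \|\Phi-\Pi\|_\infty\geq\tau\big(\mathsf F\,\Phi(\mathsf F)\big)-\tau(\mathsf F)^2\geq16^{-D}-\epsilon. \qedhere \]
\end{proof}

Thus, if $(d,\lambda)$ expanders of depth $D$ exist on arbitrarily long lines, then $D\geq\frac14\log_2(1/\lambda)$. For Ramanujan expanders this gives $D\geq\frac18\log_2(d/4)$, which matches Theorem \ref{th:main} up to a constant factor.

\section{Summary and perspectives}

For $d=2^r+1$, the Clifford group on any number of qubits contains an explicit Ramanujan expander, and its elements are circuits whose depth depends only on $d$. For these degrees and a single copy, this gives the explicit construction asked for in \cite{Lancien}, without the requirement there that $d$ grow with $N$. Our results also determine the cost of a prescribed contraction $\lambda\leq1/2$ on arbitrarily long lines. By Corollary \ref{cor:alld}, a uniform mixture of $O(1/\lambda^2)$ circuits of depth $O(\log(1/\lambda))$ achieves it. By \eqref{eq:AB} and Theorem \ref{th:lower}, neither order can be improved.

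The restriction on $d$ comes from Lemma \ref{lem:generators}, where $d$ is the number of points of a projective line in characteristic $2$. For other fixed values of $d$, we do not know whether the bound $2\sqrt{d-1}/d$ can be attained, or approached arbitrarily closely, in depth independent of $N$.

The analogous problem for several copies also remains open. The maps $S_g$ preserve the subspaces $t^jW$. So for $N\geq3$ our circuits generate a group which is not a $2$-design, and they do not form $2$-copy tensor product expanders. Shallow circuits with a constant gap for every number of copies are constructed in \cite{ABHHT}, and it would be interesting to know whether that gap can be made optimal.

Finally, the statement of Theorem \ref{th:three} involves only two layers of elementary gates, while our proof of it goes through Theorem \ref{th:drinfeld}. A proof that works directly with the circuits would be valuable, since it might extend to degrees and numbers of copies for which no arithmetic construction is available.

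\end{document}
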